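# No Hands, No Threshold: Optimal Learning from a Monotonic Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

How much unlabeled data does it take to learn from a monotonic feature (MF)? Downey and Etzioni proved that one MF permits PAC learning without labels, provided that the other features determine the class and are conditionally independent of the MF. This paper removes both conditions. For any class of VC dimension $d$, unlabeled data suffices to reach error $O(\mathrm{opt}+\kappa/J)+\epsilon$. Here $J$ is the information the MF carries about the class, and $\kappa$ is the information it shares with the other features given the class.

We also determine the minimax sample size in the original setting. When neither class is rare, it is $\Theta\big((A+\sqrt{A\log(1/J)})/J\big)$, where $A=(d\log(1/\epsilon)+\log(1/\delta))/\epsilon$. Methods that convert the MF into noisy labels by a fixed rule can require $\Omega(A\log(1/J)/J)$ examples.

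## 1 Introduction

How much is a monotonic feature worth? A feature is monotonic if larger values make the positive class more likely. The number of times a document mentions "hockey" is a plausible MF for the class of hockey articles. Downey and Etzioni [10, Theorem 4] showed that such a feature can replace labeled data. They threshold it, treat the result as a noisy label, and apply a theorem of Blum and Mitchell [5].

That result leaves two problems. First, it needs exact conditional independence and a perfect classifier on the remaining features, and text supplies neither. Second, it does not say how much data is needed, or whether thresholding wastes any. Ten mentions of "hockey" are stronger evidence than one, but a learner without labels is not told how much stronger.

This paper addresses both problems. Our learner estimates how much weight each value of the MF deserves, and it succeeds even when there is too little data to estimate those weights accurately.

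### 1.1 Contribution

We establish three results.

1. We prove that learning from an MF needs neither conditional independence nor realizability. The error caused by dependence is at most of order $\kappa/J$, and no learner can improve on this order.

2. We find the optimal sample size for the setting of [10]. The bounds match in the VC dimension, accuracy, confidence and information gain simultaneously. They do not depend on how many values the MF takes.

3. We show that reducing the MF to noisy labels by a fixed rule can cost a factor of $\log(1/J)$, even if the rule is designed with full knowledge of the feature.

Section 2 defines the problem. Section 3 states the theorems and relates them to earlier work. Section 4 gives the algorithm and the complete proofs, and Section 5 lists what remains open.

## 2 Formal Framework

A *problem* is a distribution $P$ on triples $(x,z,y)$. Here $z\in\mathbb R$ is a designated feature, $x\in\mathcal X$ collects the other features, and $y\in\{0,1\}$ is the class. Write $\pi=P(y=1)$ and $p(z)=P(y=1\mid z)$. Logarithms are natural.

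**Definition 1** *The feature $z$ is a **monotonic feature** if $p(z)$ is nondecreasing.*

This includes the MFs of [10], which are also required to be finite-valued and strictly monotonic.

**Definition 2** *The **gain** of $z$ is the mutual information $I(y;z)$. Its **leak** is the conditional mutual information $\kappa=I(x;z\mid y)$.*

Conditional independence is the case $\kappa=0$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give

$$2\operatorname{Var}p(z)\le I(y;z)\le \frac{\operatorname{Var}p(z)}{\pi(1-\pi)}.\tag{1}$$

The learner receives:

- A class $\mathcal C$ of functions $\mathcal X\to\{0,1\}$ with VC dimension $d\ge1$.¹
- A sample of $m$ independent *unlabeled* examples $(x,z)$.
- A lower bound $J\in(0,1/2]$ on the gain, and a lower bound $\gamma\in(0,1/4]$ on both class probabilities.
- Accuracy and confidence parameters $\epsilon,\delta\in(0,1/2]$.

It is not given $p$, $\pi$, $\kappa$ or any marginal distribution. Let $\mathrm{err}(h)=P(h(x)\ne y)$ and $\mathrm{opt}=\inf_{h\in\mathcal C}\mathrm{err}(h)$. Throughout,

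$$t=d\log\tfrac1\epsilon+\log\tfrac1\delta,\qquad A=\frac t\epsilon,\qquad L=\log\tfrac1J,\qquad J_m=J\min\Big\{1,\frac{mJ}{L}\Big\}.$$

A *weighted ERM call* takes points $x_i$ and real weights $a_i$, and returns an $h\in\mathcal C$ maximizing $\sum_i a_ih(x_i)$. This is ordinary cost-sensitive training.

## 3 Theory of Learning from a Monotonic Feature

We first state the learning guarantee, and then three lower bounds that delimit it.

**Theorem 3** *There are an algorithm and a constant $K$, depending only on $\gamma$, with the following property. Suppose that $z$ is an MF with gain at least $J$, that $\gamma\le\pi\le1-\gamma$, and that*

$$m\ge K\,\frac{A+\sqrt{AL}}{J}.$$

*Then with probability at least $1-\delta$ the algorithm outputs $\hat h\in\mathcal C$ with*

$$\mathrm{err}(\hat h)\le K\Big(\mathrm{opt}+\frac{\kappa}{J_m}\Big)+\epsilon .$$

*It makes at most $(J\delta)^{-K}$ weighted ERM calls, and otherwise runs in polynomial time.*

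Note that $J_m=J$ once $m\ge L/J$. In particular, this holds whenever $A\ge L$.

A class learnable with classification noise has finite VC dimension, and an MF in the sense of [10] has positive gain. The case $\mathrm{opt}=\kappa=0$ therefore gives the learnability statement of [10], with an explicit sample size.² The next theorem shows that this size is optimal.

In the three lower bounds, $\epsilon\le2^{-10}$, $\delta\le1/16$ and $J\le2^{-16}$. They all use one class $\mathcal C_d$ of VC dimension $d$. Call a problem *admissible* if $\mathrm{opt}=0$ for $\mathcal C_d$, both classes have probability at least $1/4$, and $z$ is an MF with gain at least $J$. The learner may output any function of $(x,z)$, and $c>0$ is a universal constant.

**Theorem 4** *A learner that achieves error at most $\epsilon$ with probability $1-\delta$ on every admissible problem with $\kappa=0$ needs $m\ge c\,(A+\sqrt{AL})/J$.*

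If the joint law of $(z,y)$ is known, $O(A/J)$ examples suffice (see the end of Section 4.2). Thus $\sqrt{AL}/J$ is the price of knowing only that the feature is monotonic. Thresholding has a higher price.

**Theorem 5** *There are fixed laws for $z$ given $y$ with the following property. Suppose the learner knows these laws, but sees each training value of $z$ only through a fixed, possibly randomized, map into $q$ symbols. Achieving error at most $\epsilon$ with probability $1-\delta$ on all admissible problems with these laws and $\kappa=0$ requires $m\ge c\,AL/(qJ)$.*

The case $q=3$ covers every fixed rule that uses $z$ to label an example positive, label it negative, or discard it. Finally, the term $\kappa/J$ cannot be removed with any amount of data.

**Theorem 6** *For each $\kappa_0>0$ there are two admissible problems with leak at most $\kappa_0$ and the same distribution of $(x,z)$, such that every classifier has error at least $\min\{1/8,\ \kappa_0/(128J)\}$ on one of them.*

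### 3.1 Relation to Other Approaches

Blum and Mitchell [5] and Ralaivola, Denis and Magnan [19] reduce class-conditional label noise to uniform noise. Blanchard et al. [4] prove consistency for co-training without realizability, assuming conditional independence and an irreducibility condition. These arguments all start from a binary noisy label. The case $\kappa=0$ of identity (3) below is the observation of [5] and [17] that such a label preserves the ranking of classifiers by balanced error.

For a uniformly noisy label with small gain $J$, the worst-case sample size is of order $A/J$ [16]. Bhatt et al. [3] and Pensia, Jog and Loh [18] showed that quantizing an observation to a few values can lose a logarithmic factor of its information. They also showed that logarithmically many values avoid the loss when the distributions are known. Theorem 5 transfers the first phenomenon to learning. Lemma 7 is an analogue of the second, with bins found from unlabeled data. To our knowledge, the optimal rate for an unknown MF had not been determined.

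Conditional independence has been relaxed through weak rule dependence [1] and expansion [2, 14]. Lee et al. [15] bound the effect of approximate independence by a ratio of dependence to signal, but they use labeled data for the final task. Theorem 3 uses no labels, and its ratio involves only two mutual informations.

Fitting a transformation together with a predictor goes back at least to [8], and isotonic regression is used for that purpose in [13]. A square root of a logarithm also appears in Gaussian testing over the monotone cone [20], and that result suggested the form of Theorem 4. Our proof uses the second-moment method for mixtures [12]. The additional difficulty is that both hypotheses are mixtures, because the learner can study the MF on examples whose class is evident.

## 4 Method and Proofs

### 4.1 A General Method for Weighting a Monotonic Feature

Break ties in $z$ with independent uniform random numbers. This preserves monotonicity, gain and leak, so we may assume that $z$ has no atoms.

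Choose the integer $\ell$ with $\gamma J/32<2^{-\ell}\le\gamma J/16$. Let $n$ be the largest multiple of $2^\ell$ that is at most $m/5$. Split the data into a first part of $n$ examples, and second and third parts of $n$ pairs each.

**Bins.** Cut the $z$-axis at the order statistics of the first part with ranks $n2^{-j}$ and $n(1-2^{-j})$, for $1\le j\le\ell$. This gives $2\ell$ bins, with nominal masses

$$(w_1,\dots,w_{2\ell})=\big(2^{-\ell},2^{-\ell},2^{-\ell+1},\dots,\tfrac14,\tfrac14,\dots,2^{-\ell+1},2^{-\ell},2^{-\ell}\big).$$

**Scores.** A *score* is a vector $\psi\in\mathbb R^{2\ell}$, viewed as a function of $z$ that is constant on bins. We use the inner product $\langle\psi,\phi\rangle=\sum_jw_j\psi_j\phi_j$ and its norm. Let $\Pi$ be the projection onto the cone of nondecreasing scores. It is computed by weighted isotonic regression.

For a pair of examples, put

$$F_{h,\psi}=\tfrac12\big(h(x)-h(x')\big)\big(\psi(z)-\psi(z')\big).$$

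Its mean is $\operatorname{Cov}(h,\psi)$. Let $\widehat C_2(h,\psi)$ and $\widehat C_3(h,\psi)$ be its averages over the second and third parts. Let $T(h)$ be the score satisfying $\langle T(h),\psi\rangle=\widehat C_2(h,\psi)$ for all $\psi$.

```
ISO-MFA
  1. Form the bins from the first part.
  2. If d <= L: for each labeling of the first m0 examples,
       find h in C with the fewest disagreements, and add
       ΠT(h)/||ΠT(h)|| to the list Ψ (add 0 if ΠT(h) = 0).
     If d > L: let Ψ be the image under Π of a
       (1/10)-net of the unit ball of scores.
  3. Find (h, ψ) in C × Ψ maximizing Ĉ3(h, ψ). Output h.
```

Figure 1: Pseudocode for ISO-MFA. The parameter $m_0=O(d+\log(1/\delta))$ is fixed in Lemma 9.

For the net, take the points of the unit ball on a grid of spacing $1/(10\sqrt{2\ell})$ in orthonormal coordinates. By a volume comparison there are $e^{O(\ell)}$ of them. In both cases every member of $\Psi$ is nondecreasing with norm at most 1, and

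$$\log|\Psi|=O\big(\min\{d,L\}+\log(1/\delta)\big).$$

Step 3 takes one weighted ERM call per score. This proves the computational claim of Theorem 3.

### 4.2 Proof of the Upper Bound

We use three standard results, in which $C$ and $K_0\ge e$ are universal constants. For a function class with $|f|\le b$ and $\mathbb Ef^2\le\sigma^2$, let $Z$ be the supremum over the class of the absolute deviation of an $n$-sample average from its mean.

- **(F1)** [7] With probability at least $1-e^{-u}$, we have $Z\le C(\mathbb EZ+\sigma\sqrt{u/n}+bu/n)$.
- **(F2)** [9, Corollary 5.1] Suppose the class has an envelope $\Phi\le b$ with $\sigma\le\|\Phi\|_2$. Suppose that for every finitely supported $Q$ and $\alpha\in(0,1]$ it is covered by $(K_0/\alpha)^v$ balls of $L^2(Q)$-radius $\alpha\|\Phi\|_{L^2(Q)}$, where $v\ge1$. Then $\mathbb EZ\le C(\sigma\sqrt{v'/n}+bv'/n)$, with $v'=v\log(K_0\|\Phi\|_2/\sigma)$.
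- **(F3)** [11] For every distribution $Q$ on $\mathcal X$ and $\alpha\in(0,1]$, the class $\mathcal C$ is covered by $(K_0/\alpha)^{2d}$ balls of radius $\alpha^2$ in the distance $Q(h\ne h')$.

In this subsection, $\lesssim$ hides constants that depend only on $\gamma$ and not on $K$. Put

$$S=\sqrt{J_m},\qquad B=2^{\ell/2},\qquad \bar\epsilon=\epsilon+\mathrm{opt}+\kappa/S^2 .$$

We will show that $\mathrm{err}(\hat h)\lesssim\bar\epsilon$. Dividing $\epsilon$ by a constant and enlarging $K$ then gives the theorem.

We first choose a small constant $c_0=c_0(\gamma)$, and then a large $K$. We may assume $\bar\epsilon\le c_0$, since otherwise the claim is trivial. Fix $h^*\in\mathcal C$ with $\mathrm{err}(h^*)\le\bar\epsilon$.

The sample size gives $n\ge m/10$ and $mS^2\ge KA$. Also $BS\le\sqrt{32/\gamma}$. Hence

$$\sqrt{t/n}\lesssim S\sqrt{\epsilon/K},\qquad Bt/n\lesssim S\epsilon/K.\tag{2}$$

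Let $P_j$ be the true mass of bin $j$. Let $r$ be the nondecreasing score with $r_j=P(y=1\mid\text{bin }j)$, and let $G^2=\operatorname{Var}r(z)$. The first lemma shows that the bins retain the promised information.

**Lemma 7** *With probability at least $1-\delta/4$, we have $w_j/2\le P_j\le2w_j$ for all $j$. On this event $G^2\ge\gamma J/160$.*

**Proof.** The mass $P_j$ is distributed as the order statistic of rank $nw_j$ of $n$ uniform variables (rank $nw_j+1$ for the last bin). By Chernoff bounds it leaves $[w_j/2,2w_j]$ with probability at most $2e^{-nw_j/6}$. The $w_j$ grow geometrically from each end, and $n2^{-\ell}\gtrsim K\log(1/\delta)$. So these probabilities sum to at most $\delta/4$ for large $K$.

Let $p_0$ be the value of $p$ at the middle cut. On any bin $j$ other than the two end bins, monotonicity gives $|p-p_0|\le|r_{j'}-p_0|$, where $j'$ is the adjacent bin farther from the middle. The map $j\mapsto j'$ is injective, and $P_j\le8P_{j'}$. The end bins have total mass at most $\gamma J/4$. By (1),

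$$\gamma J/2\le\operatorname{Var}p\le\mathbb E(p-p_0)^2\le8\big(G^2+(\pi-p_0)^2\big)+\gamma J/4.$$

On one side of the middle cut, every bin satisfies $|r_j-\pi|\ge|p_0-\pi|$. That side has mass at least $1/4$, so $(\pi-p_0)^2\le4G^2$. Thus $40G^2\ge\gamma J/4$. □

We work on this event from now on. Every score with $\|\psi\|\le1$ then has $\mathbb E\psi^2\le2$ and $|\psi|\le B$.

Define $e(h)=P(h=1\mid y=0)+P(h=0\mid y=1)$, so that $\mathrm{err}(h)\le e(h)\le\mathrm{err}(h)/\gamma$. The law of total covariance gives

$$\operatorname{Cov}(h,\psi)=(1-e(h))\operatorname{Cov}(y,\psi)+R(h,\psi),\tag{3}$$

where $R(h,\psi)=\mathbb E\big[(h-y)(\psi-\mathbb E[\psi\mid y])\big]$. The leak controls this remainder.

**Lemma 8** *For all $h\in\mathcal C$, all $\|\psi\|\le1$ and all $\theta\in(0,1/3]$,*

$$|R(h,\psi)|\le S\Big(\theta\,\mathrm{err}(h)+\frac{2\bar\epsilon}{\gamma\theta}\Big),\qquad \mathbb E\big[\mathbf 1_{h\ne y}\psi^2\big]\lesssim\mathrm{err}(h)+\bar\epsilon .$$

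**Proof.** Let $P^*(x,z,y)=P(x,y)P(z\mid y)$, so that $\mathrm{KL}(P\|P^*)=\kappa$. The variational formula for relative entropy gives $\mathbb Ef\le\kappa+\log\mathbb E^*e^f$ for bounded $f$.

The variable $Y=(h-y)(\psi-\mathbb E[\psi\mid y])$ has $\mathbb E^*Y=0$ and $|Y|\le2B$. Since $\mathbb E[\psi^2\mid y]\le2/\gamma$, it also has $\mathbb E^*Y^2\le2\,\mathrm{err}(h)/\gamma$. Take $\lambda=\theta\gamma S/2$, for which $2B\lambda\le\theta\sqrt{32\gamma}\le1$. Apply the formula to $f=\pm\lambda Y$, using $e^v\le1+v+v^2$ for $|v|\le1$. We obtain

$$|R|\le\kappa/\lambda+2\lambda\,\mathrm{err}(h)/\gamma.$$

Since $\kappa\le S^2\bar\epsilon$, this is the first claim.

For the second, take $f=\mathbf 1_{h\ne y}\psi^2/B^2\in[0,1]$ and use $e^f\le1+2f$. This gives $\mathbb E[\mathbf 1_{h\ne y}\psi^2]\le B^2\kappa+4\,\mathrm{err}(h)/\gamma$. Finally, $B^2\kappa\lesssim\bar\epsilon$. □

Next we show that the list contains a useful score. That score need not be close to the ideal one.

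**Lemma 9** *There is $c_1=c_1(\gamma)>0$ such that the following holds for small enough $c_0$ and then large enough $K$. Outside a further event of probability $\delta/2$, some $\psi^*\in\Psi$ has $\operatorname{Cov}(y,\psi^*)\ge c_1S$.*

**Proof.** Let $\bar r=\sum_jw_jr_j$ and $f=(r-\bar r)/\|r-\bar r\|$. Comparing $w_j$ with $P_j$ gives $G^2/2\le\|r-\bar r\|^2\le2G^2$. Since $\operatorname{Cov}(y,\psi)=\operatorname{Cov}(r,\psi)$ for every score,

$$\operatorname{Cov}(y,f)\ge G/\sqrt2,\qquad|\operatorname{Cov}(y,\psi)|\le\sqrt2\,G\|\psi\|.\tag{4}$$

For nondecreasing $\psi$, every term of the following sum is nonnegative, so

$$\operatorname{Cov}(y,\psi)=\tfrac12\sum_{j,k}P_jP_k(r_j-r_k)(\psi_j-\psi_k)\ge\tfrac14\langle r-\bar r,\psi\rangle\ge0.\tag{5}$$

*Case $d>L$.* The map $\Pi$ is nonexpansive and fixes $f$, so some $\psi^*\in\Psi$ is within $1/10$ of $f$. By (4), $\operatorname{Cov}(y,\psi^*)\ge G/2\gtrsim S$.

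*Case $d\le L$.* By [6], there is $m_0=O((d\log(1/c_0)+\log(1/\delta))/c_0)$ such that, with probability $1-\delta/4$, every $h\in\mathcal C$ agreeing with $h^*$ on $m_0$ random points has $P(h\ne h^*)\le c_0$. We have $m_0\le n$ for large $K$. Step 2 therefore finds some $h_0$ with $\mathrm{err}(h_0)\le2c_0$.

For small $c_0$ we have $e(h_0)\le1/4$. Lemma 8 with $\theta=1/3$ also gives $|R(h_0,\psi)|\le G/20$ on the unit ball. Let $T=T(h_0)$, and take expectations over the second part of the data. By (3) and (4),

$$\langle\mathbb ET,f\rangle\ge G/3,\qquad\|\mathbb ET\|\le2G.$$

The score $T$ is an average of $n$ independent vectors. A pair falling in bins $j,k$ contributes a vector of squared norm at most $(1/w_j+1/w_k)/4$. This has expectation at most $2\ell$, so $\mathbb E\|T-\mathbb ET\|\le\sqrt{2\ell/n}$.

On the unit ball, $|F_{h_0,\psi}|\le B$ and $\mathbb EF_{h_0,\psi}^2\le1$. Apply (F1) once to the single score $f$ and once to the whole ball. By (2), for large $K$ and with probability $1-\delta/4$,

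$$\langle T,f\rangle\ge G/4,\qquad\|T\|\lesssim G+\sqrt{L/n}.$$

Since $\Pi$ projects onto a closed convex cone containing $f$, we have $\langle\Pi T,f\rangle\ge\langle T,f\rangle$ and $\|\Pi T\|\le\|T\|$. For $\psi^*=\Pi T/\|\Pi T\|$, inequality (5) now gives

$$\operatorname{Cov}(y,\psi^*)\gtrsim\frac{G^2}{G+\sqrt{L/n}}\gtrsim\min\big\{\sqrt J,\ J\sqrt{m/L}\big\}=S.$$

The constants in this display depend on neither $c_0$ nor $K$. □

It remains to control the sampling error $\Delta(h,\psi)=\widehat C_3(h,\psi)-\operatorname{Cov}(h,\psi)$.

**Lemma 10** *With probability at least $1-\delta/4$ over the third part, for all $h\in\mathcal C$ and $\psi\in\Psi$,*

$$|\Delta(h,\psi)-\Delta(h^*,\psi)|\lesssim\frac{S(\mathrm{err}(h)+\bar\epsilon)}{\sqrt K},\qquad|\Delta(h,\psi)|\lesssim\frac S{\sqrt K}.$$

**Proof.** The list $\Psi$ is independent of the third part. Fix $\psi\in\Psi$. The functions $F_{h,\psi}-F_{h^*,\psi}$ have envelope $\Phi=\max\{1,|\psi(z)-\psi(z')|\}\le2B$, with $1\le\|\Phi\|_2^2\le5$. For any $h,h'$,

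$$(F_{h,\psi}-F_{h',\psi})^2\le\tfrac12\big(\mathbf 1_{h(x)\ne h'(x)}+\mathbf 1_{h(x')\ne h'(x')}\big)\big(\psi(z)-\psi(z')\big)^2.\tag{6}$$

Given a distribution $Q$ on pairs, reweight it by $\Phi^2$ and select $x$ or $x'$ at random. Applying (F3) to the resulting distribution verifies the covering condition of (F2) with $v=2d$.

By (6), the bound $\mathbf 1_{h\ne h^*}\le\mathbf 1_{h\ne y}+\mathbf 1_{h^*\ne y}$ and Lemma 8,

$$\mathbb E(F_{h,\psi}-F_{h^*,\psi})^2\le2\,\mathbb E[\mathbf 1_{h\ne h^*}\psi^2]+4P(h\ne h^*)\lesssim\mathrm{err}(h)+\bar\epsilon.$$

For $0\le k\le\lceil\log_2(1/\epsilon)\rceil$, apply (F1) and (F2) to the subclass with $\mathrm{err}(h)\le2^k\bar\epsilon$. We can take $\epsilon\le\sigma^2\lesssim2^k\bar\epsilon$ with $\sigma\le\|\Phi\|_2$, so that $v'\lesssim t$. A union bound over $k$ and $\Psi$ needs only $u\lesssim t$. Using the least suitable $k$ for each $h$, we get, with probability $1-\delta/8$,

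$$|\Delta(h,\psi)-\Delta(h^*,\psi)|\lesssim\sqrt{(\mathrm{err}(h)+\bar\epsilon)\,t/n}+Bt/n.$$

The first claim follows from (2). By (F1) and a union bound, with probability $1-\delta/8$ we also have $|\Delta(h^*,\psi)|\lesssim\sqrt{t/n}+Bt/n$ for all $\psi\in\Psi$. This gives the second claim. □

**Proof of Theorem 3.** The events above hold together with probability at least $1-\delta$. Let $a=c_1S$ and $\theta=\min\{1/3,c_1/20\}$. Choose $c_0$ small enough that Lemma 9 applies and Lemma 8 gives $|R(h,\psi)|\le a/10$ for all $h\in\mathcal C$ and $\psi\in\Psi$. Then choose $K$ large enough that the two bounds in Lemma 10 are at most $a(\mathrm{err}(h)+\bar\epsilon)/20$ and $a/20$.

Let $(\hat h,\hat\psi)$ be the pair found in Step 3. We first compare it with $(h^*,\psi^*)$. By (3) and $e(h^*)\le1/4$,

$$(1-e(\hat h))\operatorname{Cov}(y,\hat\psi)\ge\tfrac34a-2\cdot\tfrac a{10}-2\cdot\tfrac a{20}\ge\tfrac25a.$$

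By (5) the covariance on the left is nonnegative. It is therefore at least $2a/5$.

Next we compare it with $(h^*,\hat\psi)$. By (3) and Lemmas 8 and 10,

$$\begin{aligned}\big(e(\hat h)-e(h^*)\big)\operatorname{Cov}(y,\hat\psi)&\le|R(\hat h,\hat\psi)|+|R(h^*,\hat\psi)|+|\Delta(\hat h,\hat\psi)-\Delta(h^*,\hat\psi)|\\&\le\tfrac a{10}\,\mathrm{err}(\hat h)+O(a\bar\epsilon).\end{aligned}$$

Hence $\mathrm{err}(\hat h)\le e(\hat h)\le\bar\epsilon/\gamma+\mathrm{err}(\hat h)/4+O(\bar\epsilon)$, and so $\mathrm{err}(\hat h)\lesssim\bar\epsilon$. □

If the law of $(z,y)$ is known, the learner can take $\Psi=\{f\}$. Then (4) replaces Lemma 9, and the same proof works with $S=\sqrt J$ and $m\ge KA/J$.

### 4.3 Proofs of the Lower Bounds

Hidden constants are now universal.

**The class.** Let $\mathcal X=\{*\}\cup([d]\times\mathbb N)$. For a set $W\subset[d]\times\mathbb N$ with at most one point in each row, let $c_W$ be the indicator of $\{*\}\cup W$. These functions form $\mathcal C_d$, which has VC dimension $d$.

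**The marginal.** Let $N=\lfloor1/(64\epsilon)\rfloor\ge16$. Let $D$ put mass $1/2$ on $*$ and spread the rest uniformly over $[d]\times[N]$. The target is either $c_\emptyset$ or $c_W$, where $W$ contains one uniformly random point of $[d]\times[N]$ from each row. Then $32\epsilon\le D(W)=1/(2N)\le64\epsilon$.

**The feature.** Write $z=\sigma(1-u)$, with $\sigma\in\{\pm1\}$ and $u\in(0,1)$. Let $Q_0$ be uniform. For a nonincreasing $g:(0,1)\to[0,1/2]$, let $Q_1$ have density $1+\sigma g(u)$ with respect to $Q_0$. Given $y$, draw $z$ from $Q_y$ independently of $x$.

Then $z$ is an MF with no leak, and $u$ is uniform in both classes. For $\pi\in[1/4,3/4]$,

$$|p(z)-\pi|=\frac{\pi(1-\pi)g(u)}{1+\pi\sigma g(u)}\ge\frac{g(u)}8.$$

By (1), the problem is admissible whenever $\int g^2\ge32J$.

Draw $g$ from any prior on such functions, independently of $W$. Let $\mathbb P_W$ be the resulting law of the data seen by the learner when the target is $c_W$.

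**Lemma 11** *If the learner achieves error at most $\epsilon$ with probability $1-\delta$ on all these problems, then $\mathbb E_W\,\mathrm{KL}(\mathbb P_W\|\mathbb P_\emptyset)\gtrsim t$.*

**Proof.** Replace the output $h(x,z)$ by its majority value $\bar h(x)$ under $z\sim Q_0$. Since $Q_1\ge Q_0/2$, this multiplies the error by at most 4. Let $E_W$ be the event $D(\bar h\ne c_W)\le4\epsilon$. Then $\mathbb P_W(E_W)\ge1-\delta$.

The events $E_W$ and $E_\emptyset$ are disjoint, so $\mathbb P_\emptyset(E_W)\le\delta$. Moreover, two targets $c_W,c_{W'}$ within $4\epsilon$ of the same $\bar h$ differ in at most $d/8$ rows. So for a fixed $\bar h$, the event $E_W$ holds for at most a fraction $2^dN^{-7d/8}\le N^{-d/2}$ of the sets $W$. Thus

$$\mathbb E_W\mathbb P_\emptyset(E_W)\le\rho:=\min\{\delta,N^{-d/2}\}.$$

Data processing and convexity of relative entropy give

$$\mathbb E_W\,\mathrm{KL}(\mathbb P_W\|\mathbb P_\emptyset)\ge(1-\delta)\log(1/\rho)-\log2\ge\tfrac12\log(1/\rho)\gtrsim t.\qquad\square$$

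**Proof of Theorem 4.** First take the constant function $g=8\sqrt J$. Then $\mathrm{KL}(\mathbb P_W\|\mathbb P_\emptyset)\le mD(W)\chi^2(Q_1\|Q_0)\lesssim\epsilon mJ$. Lemma 11 gives

$$mJ\gtrsim A.\tag{7}$$

Let $s=\lceil64mJ\rceil$, so that $s\lesssim mJ$ by (7). Let $L'=\log_4(1/(16\sqrt J))\gtrsim L$. If $s>L'$, then $mJ\gtrsim L$, and (7) finishes the proof. Otherwise put

$$b=\lfloor L'/s\rfloor\ge L'/(2s),\qquad a^2=64J/s.$$

Note that $ma^2\le1$.

*The prior.* We hide one step of $g$ in each of $s$ blocks. For $v=0,\dots,s-1$, block $v$ is the interval $4^{-2b(v+1)}<u\le4^{-2bv}$, except that the last block extends down to 0. Independently for each block, choose $j$ uniformly from $\{2bv+1,\dots,2bv+b\}$. On that block let $g$ equal

$$g_j(u)=\begin{cases}a\,2^j&\text{if }u\le4^{-j},\\ a\,2^{2bv-b}&\text{if }u>4^{-j}.\end{cases}$$

Extend $g_j$ by zero outside its block.

The smaller value in block $v$ equals the largest possible value in block $v-1$, so $g$ is nonincreasing. Also $g\le a4^{bs}/2\le1/4$. Each block contributes between $3a^2/4$ and $2a^2$ to $\int g^2$. Hence $\int g^2\ge48J$, and the problems are admissible.³

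For $j,k$ in one block, let $H_{jk}=\int g_jg_k$. The function $g_j$ is at most $a2^j\mathbf 1_{u\le4^{-j}}$ plus a nonnegative function of $L^2$-norm at most $a2^{-b}$. Therefore $H_{jk}\le a^2(2^{-|j-k|}+3\cdot2^{-b})$. Together with Cauchy–Schwarz, this gives

$$0\le H_{jk}\le2a^2,\qquad\sum_kH_{jk}\le5a^2.\tag{8}$$

*The divergence.* Condition on $x_1,\dots,x_m$, and let $M$ be the number of them in $W$. Write $\mathbb E_0$ for expectation when all $z_i$ are independent draws from $Q_0$. For one block, define

$$\alpha_j=\prod_{i:\,x_i=*}\big(1+\sigma_ig_j(u_i)\big),\qquad\beta_j=\prod_{i:\,x_i\in W}\big(1+\sigma_ig_j(u_i)\big),\qquad\bar\alpha=\frac1b\sum_j\alpha_j.$$

The $u_i$ have the same law under $\mathbb P_W$ and $\mathbb P_\emptyset$. Given the $u_i$, the signs in different blocks are independent under both laws. Within a block their densities are $b^{-1}\sum_j\alpha_j\beta_j$ and $\bar\alpha$, respectively. Relative entropy therefore adds over blocks. By $\mathrm{KL}\le\chi^2$, each block contributes at most

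$$\mathbb E_0\frac{\big(b^{-1}\sum_j\alpha_j\beta_j\big)^2}{\bar\alpha}-1=\frac1{b^2}\sum_{j,k}\mathbb E_0\Big[\frac{\alpha_j\alpha_k}{\bar\alpha}\Big]\Big((1+H_{jk})^M-1\Big).\tag{9}$$

The equality uses $\mathbb E_0\bar\alpha=1$, the independence of the $\alpha$'s from the $\beta$'s, and $\mathbb E_0\beta_j\beta_k=(1+H_{jk})^M$.

By convexity, $1/\bar\alpha\le b^{-1}\sum_l1/\alpha_l$. For a uniform sign $\sigma$,

$$\mathbb E_\sigma\frac{(1+\sigma g_j)(1+\sigma g_k)}{1+\sigma g_l}=\frac{1+g_jg_k-g_l(g_j+g_k)}{1-g_l^2}\le1+\tfrac43\big(g_jg_k+g_l^2\big).$$

Integrating over $u$ and using (8), we get $\mathbb E_0[\alpha_j\alpha_k/\bar\alpha]\le(1+16a^2/3)^m\le e^6$. Also $(1+H_{jk})^M-1\le e^2MH_{jk}$. So (9) is at most $5e^8Ma^2/b$.

Sum over the $s$ blocks and use $\mathbb EM\le64\epsilon m$:

$$\mathrm{KL}(\mathbb P_W\|\mathbb P_\emptyset)\lesssim\frac{\epsilon mJ}{b}\lesssim\frac{\epsilon(mJ)^2}{L}.$$

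Lemma 11 now gives $mJ\gtrsim\sqrt{AL}$. Together with (7), this proves the theorem. □

**Proof of Theorem 5.** Let $a^2=64J/L$ and $g(u)=\min\{1/2,\ a/\sqrt u\}$. Since $1/(4a^2)\ge J^{-1/2}$, we have $\int g^2\ge a^2\log(1/(4a^2))\ge32J$. The problems are thus admissible.

Consider one symbol, emitted with probability $\phi(z)\in[0,1]$, and let $\mu=\mathbb E_{Q_0}\phi$. Its probabilities under $Q_1$ and $Q_0$ differ by at most

$$\mathbb E_{Q_0}[g\phi]\le\int_0^\mu\frac{a\,du}{\sqrt u}=2a\sqrt\mu.$$

Each symbol therefore contributes at most $4a^2$ to the $\chi^2$-divergence between the two symbol distributions. Hence $\mathrm{KL}(\mathbb P_W\|\mathbb P_\emptyset)\le mD(W)\cdot4qa^2\lesssim\epsilon mqJ/L$. Lemma 11 completes the proof. □

**Proof of Theorem 6.** Let $\tau=\min\{1/8,\kappa_0/(128J)\}$ and $g=8\sqrt J$. Give the points $*$, $(1,1)$ and $(1,2)$ masses $1/2$, $2\tau$ and $1/2-2\tau$. Draw $z$ from $Q_1$ at the first two points and from $Q_0$ at the third. Label $*$ positive and $(1,2)$ negative. The two problems differ only in the label of $(1,1)$.

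If that label is positive, the problem has no leak and is admissible, as above. If it is negative, then $\pi=1/2$ and

$$p(z)-\tfrac12=\frac{\sigma g(1-4\tau)}{2\big(2+\sigma g(1+4\tau)\big)}.$$

This has the sign of $\sigma$ and absolute value at least $g/11$. So $z$ is an MF, and by (1) its gain is at least $2g^2/121\ge J$. Its leak is at most

$$\mathbb E\,\mathrm{KL}\big(P(z\mid x,y)\,\|\,Q_y\big)=2\tau\,\mathrm{KL}(Q_1\|Q_0)\le2\tau g^2\le\kappa_0.$$

The errors of any classifier on the two problems sum to at least $2\tau$. □

## 5 Conclusions

A single monotonic feature supports learning without labels even when it depends on the other features and no classifier is perfect. In the setting of Downey and Etzioni, the optimal sample size is of order $(A+\sqrt{AL})/J$, and it is attained by weighting the values of the feature.

Three questions remain open. We have not optimized the dependence on the class balance $\gamma$. When $\kappa>0$ and $m<L/J$, the upper bound $\kappa/J_m$ exceeds the lower bound $\kappa/J$. Finally, our algorithm is efficient only relative to weighted ERM, and we do not know which classes admit the same guarantee in polynomial time.

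## Footnotes

¹ We make the usual measurability assumptions on $\mathcal C$. Running times count an arithmetic operation, a square root or an evaluation of a hypothesis as one step.

² This comparison concerns learnability and sample size. The reduction in [5, 10] also preserves the polynomial running time of a noise-tolerant learner, which Theorem 3 does not claim to do.

³ The bound also holds for the finite, strictly monotonic features of [10]. Reporting only $\sigma$ and $\min\{\lfloor\log_4(1/u)\rfloor,2bs\}$ leaves every likelihood ratio unchanged. Adding to $g$ an arbitrarily small function that is strictly increasing in this index makes monotonicity strict, and changes the law of the sample arbitrarily little. For constant $g$, report $\sigma$ alone.

## References

[1] S. Abney. Bootstrapping. In *ACL*, 2002.

[2] M.-F. Balcan, A. Blum, and K. Yang. Co-training and expansion: Towards bridging theory and practice. In *NIPS*, 2004.

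[3] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 67(4), 2021.

[4] G. Blanchard, M. Flaska, G. Handy, S. Pozzi, and C. Scott. Classification with asymmetric label noise: Consistency and maximal denoising. *Electronic Journal of Statistics*, 10(2), 2016.

[5] A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[7] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6), 2002.

[8] L. Breiman and J. Friedman. Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association*, 80, 1985.

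[9] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 42(4), 2014.

[10] D. Downey and O. Etzioni. Look ma, no hands: Analyzing the monotonic feature abstraction for text classification. In *NIPS*, 2008.

[11] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

[12] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[13] A. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. In *COLT*, 2009.

[14] H. Lang, D. Sontag, and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.

[15] J. Lee, Q. Lei, N. Saunshi, and J. Zhuo. Predicting what you already know helps: Provable self-supervised learning. In *NeurIPS*, 2021.

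[16] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

[17] A. Menon, B. van Rooyen, C. S. Ong, and R. Williamson. Learning from corrupted binary labels via class-probability estimation. In *ICML*, 2015.

[18] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory*, 70(1), 2024.

[19] L. Ralaivola, F. Denis, and C. Magnan. CN = CPCN. In *ICML*, 2006.

[20] Y. Wei, M. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47(2), 2019.
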